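# Universal Approximation by the Powers of a Single Quantum Gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple quantum feature map applies one data-dependent gate $n$ times, with nothing in between. With one qubit, this map is known to be universal on finite input sets and to fail on an interval. We ask whether a fixed number of qubits can make it universal on a continuous domain. On a compact input set of dimension $d$, we prove that choosing the integer $n$ suffices to approximate every continuous function bounded by one. For independent qubit rotations read out by their total magnetization, exactly $2d+1$ qubits are needed. A general gate needs only $\lceil\log_2(d+1)\rceil+1$ qubits, and at most one of these can be saved even if the observable is trained freely. On the cube, we construct Lipschitz gates for which the bit length of $n$ is optimal up to an arbitrarily iterated logarithm. No continuously differentiable gate is universal on any number of qubits.

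---

Quantum feature maps encode classical data in quantum states, from which a learning model obtains its output by measurement [1,2]. A basic test of such a model is the universal approximation property (UAP), the ability to approximate all continuous functions. The UAP has been obtained by increasing the number of qubits [3,4], and by inserting trainable gates between repeated encodings [5]. In the second approach, one qubit suffices with a fixed encoding gate for each of the $d$ input coordinates, and $O(\log d)$ qubits suffice with a single encoding gate [6]. Recent work studies the depth of these circuits and the resources that their trainable gates must supply [7,8]. In all these models, the target is stored in a growing collection of weights or gates.

Goto, Tran, and Nakajima [3] also considered a much more rigid model, which they called the *sequential scenario*. One rotation is applied $n$ times to a single qubit, and only $n$ and an output weight are trained. They proved the UAP on finite input sets from the Kronecker–Weyl theorem and showed that it fails on an interval. One might expect the failure to persist for larger gates. As $n$ grows, every nonconstant relative phase oscillates faster across the input set, while the output has to converge uniformly.

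The closest classical result is the superposition theorem of Kolmogorov and Ostrand [9,10]. It writes every continuous function on a $d$-dimensional compact set as $\sum_{j=1}^{2d+1}h_j(\theta_j(\boldsymbol x))$ with fixed $\theta_j$. Sternfeld showed that fewer terms do not suffice when $d\ge2$ [11]. Hedberg and Kahane gave Baire category proofs and related the theorem to absolutely convergent Fourier series [12,13]. In these results, the outer functions $h_j$ are chosen from an infinite-dimensional space. Networks of fixed size can instead store the target in a few parameters, or essentially one integer, by using activations designed to decode them [14,15]. Repeating a gate provides only sinusoids, and a fixed number of sinusoids with linear phases is not universal, even with trainable frequencies [16].

In this Letter, we show that the sequential scenario nevertheless has the UAP on every compact set of finite dimension. We determine the required number of qubits exactly for independent rotations and to within one for general gates. We then evaluate the number of repetitions and the possible smoothness of the gate.

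*Sequential quantum feature maps.*— Let $\mathcal X$ be a nonempty compact metric space of finite covering dimension $d$. For example, finite sets have $d=0$ and $[0,1]^d$ has dimension $d$. Let $C(\mathcal X)$ be the space of real continuous functions with the supremum norm. A *gate* is a continuous map $V:\mathcal X\to U(D)$. For a positive integer $n$ and an observable $O$, its output function is

$$f_{n,O}(\boldsymbol x)=\langle0|V^\dagger(\boldsymbol x)^n\,O\,V(\boldsymbol x)^n|0\rangle. \tag{1}$$

We say that $V$ has the UAP if these functions are dense in $C(\mathcal X)$. The gate depends on neither the target nor the accuracy, and outputs with different $n$ are not combined. Our lower bounds for general gates allow any Hermitian $O$, of any norm. Our constructions use one fixed observable.

*Unentangled qubits.*— We first take $N$ rotations of the kind used in Ref. [3],

$$V(\boldsymbol x)=e^{-\pi i\theta_1(\boldsymbol x)Y}\otimes\cdots\otimes e^{-\pi i\theta_N(\boldsymbol x)Y},$$

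and measure $Z_1+\dots+Z_N$. The output is

$$\psi_n(\boldsymbol x)=\sum_{j=1}^N\cos\bigl(2\pi n\theta_j(\boldsymbol x)\bigr). \tag{2}$$

We call the continuous angles $\theta=(\theta_1,\dots,\theta_N)$ *universal* if, for every $g\in C(\mathcal X)$ with $\|g\|_\infty\le1$ and every $\varepsilon>0$, some $n$ satisfies $\|\psi_n-g\|_\infty<\varepsilon$. Other targets only require the output weight $\|g\|_\infty$.

The oscillations in Eq. (2) can cancel for the following reason. In general position, at most $d$ of the cosines are at an extremum at any one input. If $N\ge2d+1$, the others form a majority, and changing their angles by $O(1/n)$ can move the sum to any value in $(-1,1)$. This leads to our first result. All proofs are given in the Supplementary Material.

**Result 1 (UAP with unentangled qubits).** *Universal angles exist if and only if $N\ge2d+1$. In that case, they form a residual subset of $C(\mathcal X,\mathbb R^N)$.*

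Result 1 gives an approximate superposition theorem in which every outer function is $\cos(2\pi n\,\cdot)$, with no increase in the number of terms. It also gives the classification capability of Ref. [3], since labels on disjoint closed regions extend to a continuous function. The case $d=0$ is the classical construction of Kronecker sets [17].

*General gates.*— Equation (2) involves only $N$ phases, which can be stored as the relative phases of $N+1$ levels. This reduces the number of qubits exponentially. For a lower bound, we must also allow eigenvectors that depend on the input, and observables whose large norm amplifies this dependence.

**Result 2 (Dimension needed for the UAP).** *Let $d\ge1$.*

*(i) For every $D\ge2d+2$, some gate has the UAP, using only multiples of one observable.*

*(ii) If $D\le d+2$, no gate has the UAP.*

*(iii) If $\mathcal X=[0,1]^d$ and $D\le2d+1$, the gates with the UAP are nowhere dense among the gates diagonal in any given orthonormal basis.*

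Result 2 implies that the least number $q$ of qubits satisfies

$$\lceil\log_2(d+3)\rceil\le q\le\lceil\log_2(2d+2)\rceil .$$

These bounds differ by at most one, and they agree whenever $d+1$ or $d+2$ is a power of two. On an interval, two qubits suffice and a qutrit does not. The square and the three-dimensional cube need exactly three qubits.

*Approximation rate.*— Result 1 controls neither the size of $n$ nor the regularity of the angles. On the cube, an explicit construction controls both, starting from one additional qubit. Let $\mathcal G$ be the set of functions on $[0,1]^d$ that are bounded by one and $1$-Lipschitz in the Euclidean norm. We write $\log^{(r)}$ for the $r$-fold iterated logarithm.

**Result 3 (Approximation rate).** *Let $\mathcal X=[0,1]^d$ with $d\ge1$, and fix an integer $r\ge1$. There are universal Lipschitz angles with $N=2r(d+1)$ such that every $g\in\mathcal G$ is within $\varepsilon$ of some $\psi_n$ with*

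$$\log n=O\bigl(\varepsilon^{-d}\log^{(r)}(1/\varepsilon)\bigr)\qquad(\varepsilon\to0).$$

*The constant depends only on $d$ and $r$. Conversely, for any fixed gate, error $\varepsilon$ requires $\log n=\Omega(\varepsilon^{-d})$ for some $g\in\mathcal G$, even if $O$ is chosen freely.*

After compression as in Result 2(i), this gate acts on $\log_2(rd)+O(1)$ qubits. For comparison, the fixed-size networks of Ref. [15] use $O(\varepsilon^{-d}\log(1/\varepsilon))$ bits with an elementary activation, and $\Theta(\varepsilon^{-d})$ bits with a lookup activation.

As in the superposition theorem [18,19], Lipschitz continuity cannot be strengthened to continuous differentiability. Here the obstruction already appears for one input variable.

**Result 4 (No UAP for smooth gates).** *For $d\ge1$ and any $D$, no continuously differentiable gate on $[0,1]^d$ has the UAP.*

*Conclusion.*— The restriction of the sequential scenario to disconnected input sets disappears once the gate has three independent relative phases. The depth of one fixed circuit can then serve as the only trained parameter. This is a statement about expressivity: the depth is necessarily exponential in $\varepsilon^{-d}$, and our angles require correspondingly precise classical pre-processing. Two gaps remain. For $d\ge2$, we have not excluded special gates with $d+3\le D\le2d+1$. We also do not know whether a fixed gate can remove the iterated logarithm in Result 3.

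---

# Supplementary Material

A *continuum* here means a compact connected metric space with more than one point. Every compact metric space of positive dimension contains a continuum, and so does every nonempty open subset of a continuum [20,21].

We repeatedly use the following observation. For each $n$, the functions (1) form a space of dimension at most $D^2$. If $\mathcal X$ is infinite, the outputs with $n\le n_0$ therefore form a closed nowhere dense subset of $C(\mathcal X)$. Hence, *under the UAP, every nonempty open subset of $C(\mathcal X)$ contains outputs with arbitrarily large $n$.*

## I. Two phases do not give the UAP

We first prove the obstruction used in Results 1 and 2. Let $\mathcal T$ be the space of real trigonometric polynomials on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ with frequencies in $\{-1,0,1\}^2$.

**Lemma S1.** *Let $\mathcal K$ be a continuum, $\phi:\mathcal K\to\mathbb R^2$ a continuous map, and $E\subset C(\mathcal K)$ a finite-dimensional subspace. Regard each $b\in E\otimes\mathcal T$ as a map $\mathcal K\to\mathcal T$. Then the functions*

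$$f_{n,b}(\boldsymbol x)=b(\boldsymbol x)\bigl(n\phi(\boldsymbol x)\bigr),\qquad n\ge1,\quad b\in E\otimes\mathcal T,$$

*are not dense in $C(\mathcal K)$.*

We use two facts from real algebraic geometry [22, Theorems 2.3.6 and 9.3.2]. First, a semialgebraic set is a finite disjoint union of semialgebraic sets homeomorphic to open cubes. Second, let $\Omega$ be a semialgebraic subset of $\mathcal T\times\mathbb T^2$, where $\mathbb T^2=S^1\times S^1\subset\mathbb R^4$. Hardt's theorem gives a finite semialgebraic partition of $\mathcal T$ such that, over each piece, $\Omega$ is homeomorphic to a product, compatibly with the projection to $\mathcal T$.

*Proof.*— Suppose that the functions are dense.

*Step 1: for $0\ne\xi\in\mathbb Z^2$, the function $\xi\cdot\phi$ is nonconstant on every continuum $\mathcal K'\subset\mathcal K$.*

Otherwise, $\phi(\mathcal K')$ is a point or a segment of rational direction. Fix $\boldsymbol x_0\in\mathcal K'$. Infinitely many $\boldsymbol x\in\mathcal K'$ then satisfy $\phi(\boldsymbol x)-\phi(\boldsymbol x_0)\in\mathbb Q^2$. Choose $M>\dim(E\otimes\mathcal T)$ of them, and let $q$ be a common denominator of these differences.

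Because $\mathcal T$ is translation invariant, the shift $n\phi(\boldsymbol x_0)$ can be absorbed into $b$. The space of possible values at the $M$ points thus depends only on $n$ modulo $q$. All value vectors lie in $q$ proper subspaces of $\mathbb R^M$, which contradicts density.

*Step 2: one of the two signs confines the phases.*

By the facts above, we can partition $\mathcal T$ into finitely many contractible semialgebraic pieces $S$ over which both sets

$$\Omega_S^\pm=\{(p,y)\in S\times\mathbb T^2:\ \pm p(y)>0\}$$

are products. Fix $p_0\in S$. Every loop in $\Omega_S^\pm$ is freely homotopic to a loop in the fiber $\{\pm p_0>0\}$.

A loop in $\{p_0>0\}$ and a loop in $\{p_0<0\}$ are disjoint. Their intersection number in $\mathbb T^2$ is zero, so their classes in $\mathbb Z^2$ are linearly dependent. Therefore, for some sign $\sigma_S$, the classes of all loops in $\{\sigma_Sp_0>0\}$ are orthogonal to one nonzero vector $\xi_S\in\mathbb Z^2$.

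It follows that the circle-valued map $(p,y)\mapsto\xi_S\cdot y$ has a continuous real lift $\ell_S$ on $\Omega_S^{\sigma_S}$. This lift is bounded. Indeed, cover the circle by two closed half circles. Their preimages are semialgebraic and have finitely many components, and $\ell_S$ varies by at most $1/2$ on each component. Let $R$ bound $|\ell_S|$ for all $S$.

Now let $\mathcal K'$ be a continuum with $b(\mathcal K')\subset S$ and $\sigma_Sf_{n,b}>0$ on $\mathcal K'$. The continuous function $\ell_S(b(\boldsymbol x),n\phi(\boldsymbol x))-n\xi_S\cdot\phi(\boldsymbol x)$ is integer valued on $\mathcal K'$, hence constant. Writing $\operatorname{osc}$ for the maximum minus the minimum, we obtain

$$n\operatorname{osc}_{\mathcal K'}(\xi_S\cdot\phi)\le2R. \tag{S1}$$

*Step 3: targets with frequent sign changes.*

For each $m\ge1$, choose finitely many disjoint continua in $\mathcal K$, labeled $+$ or $-$, so that every ball of radius $1/m$ contains one of each label. The continuous functions with these strict signs form a nonempty open set. By the observation made for Eq. (1), which applies equally here, this set contains some $f_{n_m,b_m}$ with $n_m$ as large as we wish.

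By Step 1, we can take $n_m$ so large that (S1) fails for every labeled continuum and every $S$. Thus

$$b_m\text{ maps no ball of radius }1/m\text{ into a single piece }S. \tag{S2}$$

*Step 4: finite dimensionality contradicts (S2).*

Membership in the pieces is determined by the signs of finitely many polynomials $P_1,\dots,P_k$ on $\mathcal T$. All the functions $P_j\circ b_m$ lie in one finite-dimensional subspace of $C(\mathcal K)$.

Consider any sequence $w_m$ in this subspace and any nonempty open set $U\subset\mathcal K$. Either a subsequence vanishes on $U$, or a subsequence of $w_m/\sup_U|w_m|$ converges uniformly on $U$ to a nonzero function. In both cases, after passing to a subsequence and a smaller nonempty open set, each $w_m$ has constant sign $+$, $-$, or $0$.

Apply this successively to $P_1\circ b_m,\dots,P_k\circ b_m$. We obtain one nonempty open set $U$ such that $b_m(U)$ lies in a single piece for infinitely many $m$. This contradicts (S2). ∎

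## II. Proof of Result 1

We begin with the general position argument of Menger and Nöbeling [20].

**Lemma S2.** *The maps $\theta$ such that, at every $\boldsymbol x$, at most $d$ coordinates of $\theta(\boldsymbol x)$ are rational are dense in $C(\mathcal X,\mathbb R^N)$.*

*Proof.*— Given a continuous map, choose a finite open cover $\{U_a\}$ on whose members it varies little, with each point in at most $d+1$ members. Let $\{\chi_a\}$ be a subordinate partition of unity. Choose $z_a\in\mathbb R^N$ close to the values on $U_a$, with all coordinates $z_{a,j}$ jointly algebraically independent over $\mathbb Q$. Then $\theta=\sum_a\chi_az_a$ is close to the given map.

Suppose that $\theta_j(\boldsymbol x)=q_j\in\mathbb Q$ for $d+1$ indices $j$. Let $A=\{a:\chi_a(\boldsymbol x)>0\}$, and retain $|A|\le d+1$ of these indices. Since $\sum_{a\in A}\chi_a(\boldsymbol x)(z_{a,j}-q_j)=0$, the square matrix $(z_{a,j}-q_j)$ has zero determinant. This contradicts algebraic independence. ∎

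**Lemma S3.** *Let $N\ge2d+1$, let $\theta$ be as in Lemma S2, and let $g\in C(\mathcal X)$ satisfy $\|g\|_\infty<1$. For every $n$, there are continuous angles $\theta'$ with $\max_j\|\theta_j'-\theta_j\|_\infty\le1/(2n)$ for which $\psi_n=g$.*

*Proof.*— Let $\Phi_t$ be the flow of $\dot y=-\sin2\pi y$ on $\mathbb R$. It fixes $\frac12\mathbb Z$ and moves every point by less than $1/2$. For $y\notin\frac12\mathbb Z$, the function $t\mapsto\cos2\pi\Phi_t(y)$ increases strictly from $-1$ to $1$. Define

$$H(\boldsymbol x,t)=\sum_{j=1}^N\cos2\pi\Phi_t\bigl(n\theta_j(\boldsymbol x)\bigr).$$

At each $\boldsymbol x$, at most $d$ terms are fixed by the flow. Thus $H(\boldsymbol x,\cdot)$ is strictly increasing. Its limit at $+\infty$ is at least $N-2d\ge1$, and its limit at $-\infty$ is at most $-1$.

There is therefore a unique $t(\boldsymbol x)$ with $H(\boldsymbol x,t(\boldsymbol x))=g(\boldsymbol x)$. It is continuous, because the inequalities $H(\boldsymbol x,t_1)<g(\boldsymbol x)<H(\boldsymbol x,t_2)$ define an open set of inputs. We take $\theta'_j(\boldsymbol x)=n^{-1}\Phi_{t(\boldsymbol x)}(n\theta_j(\boldsymbol x))$. ∎

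*Sufficiency.*— We use Baire category, as in Refs. [12,13,17]. Let $\{g_k\}$ be a countable dense subset of the open unit ball of $C(\mathcal X)$. For each $k,l\ge1$, the set

$$\{\theta:\ \|\psi_n-g_k\|_\infty<1/l\text{ for some }n\}$$

is open. It is dense by Lemmas S2 and S3 with large $n$. The intersection of these sets is residual and consists of universal angles.

*Necessity.*— Suppose that $\theta$ is universal. There is nothing to prove for $d=0$.

If $d=1$, then $\mathcal X$ contains a continuum $\mathcal K$. By the Tietze extension theorem, the multiples of the $\psi_n$ are dense in $C(\mathcal K)$. Lemma S1, with $E$ the constants, gives $N\ge3$.

Let $d\ge2$. Every nonzero $g\in C(\mathcal X)$ is within $\|g\|_\infty/2$ of some $\|g\|_\infty\psi_n$. Repeating this for the remainder gives $g=\sum_kw_k\psi_{n_k}$ with $\sum_k|w_k|<\infty$. Hence $g=\sum_jh\circ\theta_j$ for the continuous function $h(y)=\sum_kw_k\cos2\pi n_ky$.

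Sternfeld's theorem [11] states that if $\mathcal X$ is a compact metric space of dimension $d\ge2$, and fixed $\theta_1,\dots,\theta_N\in C(\mathcal X)$ represent every $g\in C(\mathcal X)$ as $\sum_jh_j\circ\theta_j$ with continuous $h_j$, then $N\ge2d+1$. This completes the proof. ∎

## III. Proof of Result 2

*Part (i).*— Take universal angles with $N=D-1$. Choose an orthonormal basis $|e_0\rangle,\dots,|e_N\rangle$ in which

$$|0\rangle=\frac{1}{\sqrt2}|e_0\rangle+\frac1{\sqrt{2N}}\sum_{j=1}^N|e_j\rangle .$$

In this basis, set

$$V=\operatorname{diag}\bigl(1,e^{2\pi i\theta_1},\dots,e^{2\pi i\theta_N}\bigr),\qquad O=\sqrt N\sum_{j=1}^N\bigl(|e_0\rangle\langle e_j|+|e_j\rangle\langle e_0|\bigr).$$

Then $f_{n,O}=\psi_n$.

*Part (ii).*— We use two theorems for compact metric spaces [20, Theorems III 2 and VI 7]. First, if such a space has dimension $d$ and is a countable union of closed sets, one of those sets has dimension $d$. Second, a continuous map from such a space to $\mathbb R^{d-1}$ has a fiber of positive dimension.

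The set where $V$ has exactly $k$ distinct eigenvalues is locally closed in $\mathcal X$. Locally on this set, the eigenvalues stay in $k$ disjoint small discs, one in each disc. Their phases and spectral projections are then continuous. By the first theorem, there is a compact $\mathcal Y\subset\mathcal X$ of dimension $d$ on which

$$V=\sum_{j=0}^{d+1}e^{2\pi i\lambda_j}\Pi_j$$

with continuous real $\lambda_j$ and continuous, mutually orthogonal projections $\Pi_j$. Here we use $D\le d+2$, and add terms with $\Pi_j=0$ and $\lambda_j=\lambda_0$ if necessary. On $\mathcal Y$,

$$f_{n,O}=\sum_{j,l}e^{2\pi in(\lambda_l-\lambda_j)}\langle0|\Pi_jO\Pi_l|0\rangle. \tag{S3}$$

By the second theorem, the $d-1$ functions $\lambda_j-\lambda_0$ with $3\le j\le d+1$ are all constant on some continuum $\mathcal K\subset\mathcal Y$. Put $\phi=(\lambda_1-\lambda_0,\lambda_2-\lambda_0)$. On $\mathcal K$, each $\lambda_l-\lambda_j$ is a constant plus $\xi\cdot\phi$, with $\xi\in\{-1,0,1\}^2$.

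Let $E$ be spanned by the real and imaginary parts of the entries of the matrices $\Pi_l|0\rangle\langle0|\Pi_j$. Every function (S3) then has the form in Lemma S1. The outputs are not dense in $C(\mathcal K)$, so they are not dense in $C(\mathcal X)$.

*Part (iii).*— On the cube, a diagonal gate has continuous real phases $\lambda_0,\dots,\lambda_k$, where $k=D-1\le2d$. Put $\phi=(\lambda_j-\lambda_0)_{j=1}^k$, and let $\mathrm{pr}:\mathbb R^{2d}\to\mathbb R^k$ select the first $k$ coordinates.

Choose small disjoint cubes $A=\boldsymbol x_0+[-h,h]^d$ and $B=\boldsymbol x_1+[-h,h]^d$. An arbitrarily small change of the gate, making $\phi$ affine on each cube, gives

$$\phi(\boldsymbol x_0+\boldsymbol y)-\phi(\boldsymbol x_1+\boldsymbol y')=c+\eta\,\mathrm{pr}(\boldsymbol y,\boldsymbol y')$$

for some $c\in\mathbb R^k$ and $\eta>0$. Let $\phi'$ be any continuous map within $\eta h/4$ of $\phi$ in each coordinate. By Brouwer's fixed point theorem, $\phi'(A)-\phi'(B)$ contains $c+[-\eta h/2,\eta h/2]^k$.

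For every $n\ge1/(\eta h)$, there are therefore $\boldsymbol x\in A$ and $\boldsymbol x'\in B$ with $n(\phi'(\boldsymbol x)-\phi'(\boldsymbol x'))\in\mathbb Z^k$. The two feature states agree up to a global phase. No output with such an $n$ is positive on $A$ and negative on $B$, so the UAP fails. It thus fails on an open dense set of diagonal gates. ∎

## IV. Evaluation of the approximation rate

We prove Result 3. In this section, $\mathcal X=[0,1]^d$, and $C$ denotes constants depending only on $d$ and $r$. We write $\omega_g$ for the modulus of continuity of $g$.

First, we store piecewise constant functions in an integer. Storing grid values as digits is standard; see, for example, Ref. [15]. We use $r$ nested grids to shorten the integer.

**Lemma S4.** *For every sufficiently large $K=3^s$, there are an odd integer $B$ with $\log B\le CK^d\log^{(r)}K$, numbers $A_1,\dots,A_r\in(0,1]$, and functions $\alpha_t:\mathcal X\to B^{-1}\mathbb Z\cap[0,1]$ such that*

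$$h_m(\boldsymbol x)=\sum_{t=1}^rA_t\sin2\pi m\alpha_t(\boldsymbol x),\qquad m\in\mathbb Z/B\mathbb Z,$$

*satisfies $\min_m\|g-h_m\|_\infty\le C/K$ for all $g\in\mathcal G$. For every continuous $g$ with $\|g\|_\infty\le1$, this minimum tends to zero as $s\to\infty$.*

*Proof.*— Put $K_0=1$ and $K_r=K$. For $0<t<r$, let $K_t$ be the largest power of $3$ not exceeding $K/\log^{(t)}K$. For large $K$, each $b_t=K_t/K_{t-1}$ is an odd integer. At level $t$, partition $\mathcal X$ into $K_t^d$ cubic cells, with the partitions nested.

List the cells of levels $1,\dots,r$ as $c_1,\dots,c_M$, and put $\beta_l=b_t$ when $c_l$ has level $t$. Define $B_0=1$, $B_l=\beta_1\cdots\beta_l$, and $B=B_M$. On a cell $c_l$ of level $t$, set $\alpha_t=1/B_l$.

If $m=\sum_lm_lB_{l-1}$ with digits $0\le m_l<\beta_l$, the fractional part of $m/B_l$ lies in $[m_l/\beta_l,(m_l+1)/\beta_l)$. We can therefore prescribe $\sin2\pi m\alpha_t$ to within $2\pi/b_t$, independently on all cells of all levels.

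Define $A_1=1$ and

$$A_{t+1}=2\pi A_t/b_t+\sqrt d/K_t\qquad(1\le t\le r).$$

By induction, $A_{t+1}\le C/K_t$, so all $A_t\le1$ for large $K$.

Let $g\in\mathcal G$, and choose the digits level by level, listing the cells in order of level. Later digits do not change earlier terms. Suppose that the remainder after $t-1$ levels is bounded by $A_t$, as it is for $t=1$. On a cell of level $t$, this remainder is $g$ minus a constant, so it varies by at most $\sqrt d/K_t$. Matching it at one point of each cell to within $2\pi A_t/b_t$ leaves a remainder bounded by $A_{t+1}$. The final error is at most $A_{r+1}\le C/K$.

For a merely continuous $g$, we match at the first level only. The error is at most $\omega_g(\sqrt d/K_1)+2\pi/K_1+\sum_{t=2}^rA_t$, which tends to zero.

Finally, $b_1\le K$ and $b_t\le3\log^{(t-1)}K$ for $t\ge2$. In the sum $\log B=\sum_tK_t^d\log b_t$, each term with $t<r$ is therefore $O(K^d)$, and the last is $O(K^d\log^{(r)}K)$. ∎

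Next, we realize these codes for all $K$ with one set of continuous angles. We group the qubits into pairs indexed by $0\le i\le d$ and $1\le t\le r$. Given maps $z_{i,t}=(u_{i,t},v_{i,t}):\mathcal X\to\mathbb R^2$, we assign the angles $u_{i,t}-v_{i,t}$ and $u_{i,t}+v_{i,t}+1/2$ to the pair $(i,t)$. For odd $n$, Eq. (2) becomes

$$\psi_n[z]=\sum_{i,t}2\sin(2\pi nu_{i,t})\sin(2\pi nv_{i,t}). \tag{S4}$$

If $Q$ divides $n$, a pair contributes nothing while it moves along the grid

$$\Gamma_Q=\{(u,v):\ Qu\in\mathbb Z\ \text{ or }\ Qv\in\mathbb Z\}.$$

We will keep the earlier stages of the construction on such a grid, so that they do not affect the outputs of later stages.

We use the maximum norm on $\mathbb R^2$. Call $z$ *$(Q,L)$-admissible* if every $z_{i,t}$ takes values in $\Gamma_Q$, and there are strictly increasing functions $\varphi_0,\dots,\varphi_d$ on $[0,1]$, with $L$-Lipschitz sum, such that

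$$|z_{i,t}(\boldsymbol x)-z_{i,t}(\boldsymbol x')|\le\sum_{k=1}^d|\varphi_i(x_k)-\varphi_i(x_k')|. \tag{S5}$$

In particular, each $\varphi_i$ is $L$-Lipschitz. The families of boxes below follow Refs. [9,10], and the control by increasing functions is in the spirit of Refs. [13,18].

**Lemma S5.** *Let $K=3^s$, $B$, and $h_m$ be as in Lemma S4. Let $z$ be $(Q,L)$-admissible with $Q\ge K$ odd, and put*

$$Q'=3QK^3B,\qquad L'=\frac{L}{1-2^{-s}}+C(2/3)^s .$$

*There is a $(Q',L')$-admissible $z'$ with $\|z'-z\|_\infty\le(dL+1)/Q$ and the following property. For every $m$, some odd $n\le Q'/K$ satisfies, for all continuous $g$,*

$$\|\psi_n[z']-g\|_\infty\le\|h_m-g\|_\infty+\omega_g(2\sqrt d/K)+C/K. \tag{S6}$$

*Proof.*— *Step 1: making the pairs constant on boxes.*

Put $\gamma=2^{-s}$ and $\rho=\gamma/(4(d+2)Q)$. Divide $[0,1]$ into $Q$ equal intervals $I$. In each $I$, choose closed intervals $J_{I,0},\dots,J_{I,d}$ with

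$$|J_{I,i}|=(1-\gamma)\,|\varphi_i(I)|/L .$$

Their total length is at most $(1-\gamma)/Q$. We can therefore place them at distance at least $4\rho$ from one another and from the ends of $I$. Put $G_i=\bigcup_IJ_{I,i}$.

Let $\kappa_i:[0,1]\to[0,1]$ be the continuous nondecreasing map that sends each $I$ onto itself, is constant on both sides of $J_{I,i}$ in $I$, and makes $\varphi_i\circ\kappa_i$ affine on $J_{I,i}$. The slope of $\varphi_i\circ\kappa_i$ is $L/(1-\gamma)$ on $G_i$ and zero elsewhere. Since the $G_i$ are disjoint, $\sum_i\varphi_i\circ\kappa_i$ is $L/(1-\gamma)$-Lipschitz. Define

$$\tilde z_{i,t}(\boldsymbol x)=z_{i,t}\bigl(\kappa_i(x_1),\dots,\kappa_i(x_d)\bigr).$$

This map takes values in $\Gamma_Q$, satisfies (S5) with $\varphi_i\circ\kappa_i$, and is within $dL/Q$ of $z_{i,t}$.

Let $\delta_i(\boldsymbol x)=\min_k\operatorname{dist}(x_k,G_i)$. We call the components of $\{\delta_i>0\}$ the *$i$-boxes*. Their sides are at most $2/Q$, and $\tilde z_{i,t}$ is constant on each of them.

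Each of the $d$ coordinates of $\boldsymbol x$ is at distance less than $2\rho$ from at most one of the $d+1$ sets $G_i$. Thus $\delta_i(\boldsymbol x)\ge2\rho$ for some $i$. Define

$$a_i=\min\{1,\delta_i/\rho\},\qquad e_i=\min\{1,\max\{0,\delta_i/\rho-1\}\},\qquad \chi_i=e_i\Big/\sum_je_j .$$

The denominator is at least one, so these functions are $C/\rho$-Lipschitz. Moreover, $\sum_i\chi_i=1$, and $a_i=1$ wherever $\chi_i>0$.

*Step 2: inserting the code.*

Put $R=QK$, and choose a point $\boldsymbol x_*$ in each box. Outside the $i$-boxes, set $z'_{i,t}=\tilde z_{i,t}$.

On an $i$-box, let $(u_0,v_0)$ be the value of $\tilde z_{i,t}$. We assume that $Qu_0\in\mathbb Z$; otherwise, we exchange the roles of $u$ and $v$ for this pair on this box. Put $v_1=(\lfloor Rv_0\rfloor+\alpha_t(\boldsymbol x_*))/R$ and

$$z'_{i,t}(\boldsymbol x)=\Bigl(u_0+\frac{\arcsin(A_t\chi_i(\boldsymbol x)/2)}{2\pi RKB},\ \ v_0+a_i(\boldsymbol x)(v_1-v_0)\Bigr).$$

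At each point, the first coordinate is $u_0$ or the second is $v_1$. Hence $z'_{i,t}$ takes values in $\Gamma_{RB}\subset\Gamma_{Q'}$.

The difference $z'_{i,t}-\tilde z_{i,t}$ is continuous, is bounded by $1/R$, and vanishes outside the $i$-boxes. Its Lipschitz constant on each box, and hence on $\mathcal X$, is at most

$$\eta=C/(\rho R)=O\bigl((2/3)^s\bigr).$$

The functions $\varphi_i'(y)=\varphi_i(\kappa_i(y))+\eta y$ show that $z'$ is $(Q',L')$-admissible. The bound on $\|z'-z\|_\infty$ also follows.

*Step 3: reading the code.*

Since $B$ is odd, the given residue has an odd representative $m\in[KB,KB+2B)$. Then $n=Rm$ is odd, is divisible by $Q$, and is at most $Q'/K$.

Where $\chi_i=0$, the pair $(i,t)$ lies on $\Gamma_Q$ and contributes zero to (S4). Where $\chi_i>0$, it contributes

$$2\sin\Bigl(\frac m{KB}\arcsin\frac{A_t\chi_i}{2}\Bigr)\sin2\pi m\alpha_t(\boldsymbol x_*)=A_t\chi_i\sin2\pi m\alpha_t(\boldsymbol x_*)+O(1/K).$$

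Thus $\psi_n[z'](\boldsymbol x)$ is within $C/K$ of a convex combination of values $h_m(\boldsymbol x_*)$ with $\|\boldsymbol x_*-\boldsymbol x\|_2\le2\sqrt d/K$. This proves (S6). ∎

*Upper bound.*— Fix a sufficiently large $s_0$. Start with $z^{(s_0)}=0$, $Q_{s_0}=3^{s_0}$, $L_{s_0}=d+1$, and $\varphi_i(y)=y$. For each $s\ge s_0$, apply Lemma S5 with $K=3^s$ to obtain $z^{(s+1)}$, $Q_{s+1}$, and $L_{s+1}$.

The $L_s$ are bounded, because $\sum_s2^{-s}$ and $\sum_s(2/3)^s$ converge. Since $Q_{s+1}\ge3Q_s$, the maps $z^{(s)}$ converge uniformly to a Lipschitz map $z$, with $\|z-z^{(s+1)}\|_\infty\le C/Q_{s+1}$. For odd $n\le Q_{s+1}/K$, Eq. (S4) gives

$$\|\psi_n[z]-\psi_n[z^{(s+1)}]\|_\infty\le Cn/Q_{s+1}\le C/K .$$

Hence (S6) holds for the single map $z$ at every stage. By Lemma S4, its angles are universal, and stage $s$ approximates all of $\mathcal G$ with error at most $C/K$. Summing the bounds on $\log B$ over the stages up to $s$ gives

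$$\log n\le\log Q_{s+1}\le CK^d\log^{(r)}K .$$

We finish by taking the least $s$ with $C/3^s<\varepsilon$.

*Lower bound.*— This is a standard counting argument. For small $\varepsilon$, choose $M=\Omega(\varepsilon^{-d})$ points of $\mathcal X$ at mutual distance at least $4\varepsilon$. Every assignment of values $\pm2\varepsilon$ to them extends to a member of $\mathcal G$, and an approximator with error at most $\varepsilon$ has the same signs.

For fixed $n$, the values of $f_{n,O}$ are linear in $O\in\mathbb R^{D^2}$. Since $M$ hyperplanes divide this space into at most $(M+1)^{D^2}$ regions, each $n$ gives at most that many strict sign patterns. If $n\le T$ suffices for all of $\mathcal G$, then

$$\log_2T\ge M-D^2\log_2(M+1)=\Omega(\varepsilon^{-d}).\qquad∎$$

## V. Proof of Result 4

We use the Riemann–Lebesgue lemma, as Kaufman did for smooth superpositions [19]. By restricting to a segment, we may assume that $d=1$.

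On an open interval where the number of distinct eigenvalues of $V$ is maximal, the spectral projections and phases can be chosen continuously differentiable. Equation (S3) holds there. After shrinking finitely many times, we obtain a compact interval $I$ on which any two of the functions $\lambda_l-\lambda_j$ differ either by a constant or by a function whose derivative has no zeros. Let $\nu_0=0,\nu_1,\dots,\nu_k$ represent these functions modulo constants.

Let $\{e_a\}$ be an orthonormal basis, in $L^2(I)$, of the complex span of the entries of the matrices $\Pi_l|0\rangle\langle0|\Pi_j$. By (S3), every output with $n$ repetitions lies in

$$E_n=\operatorname{span}\{e^{2\pi in\nu_j}e_a\}_{j,a}.$$

If $\nu$ is continuously differentiable and $\nu'$ has no zeros, a change of variables and the Riemann–Lebesgue lemma give $\int_Ih\,e^{2\pi in\nu}\to0$ for every continuous $h$. The Gram matrix of the functions spanning $E_n$ therefore tends to the identity.

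Choose a nonzero $g\in C(I)$ orthogonal to all $e_a$. Its inner products with all the spanning functions tend to zero, so its orthogonal projection onto $E_n$ tends to zero. Hence $\operatorname{dist}_{L^2}(g,E_n)\ge\|g\|_{L^2}/2$ for all large $n$. A small ball around $g$ in $C(I)$ then contains no outputs with large $n$, and the UAP fails. ∎
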